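# A polynomial-time approximation scheme for multi-product make-to-stock queues with a common production rate and bounded backorder-to-holding ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single machine makes $d$ products to stock. Demands are Poisson, production times are exponential with a common rate, and holding and backorder costs are linear. This average cost Markov decision process is a standard example of the curse of dimensionality. We prove that it has an efficient polynomial-time approximation scheme when each product's backorder cost is at most $\kappa$ times its holding cost. A policy within a factor $1+\varepsilon$ of optimal is computed in time $f(\varepsilon,\kappa)$ multiplied by a fixed polynomial in the binary length of the input. The number of products, the demand rates, the ratios between the costs of different products and the load (below one) are arbitrary. The proof partitions the products by cost and uses two drift inequalities to show that the subsets can be optimised independently. Each subset is then solved by aggregating time into cycles. The function $f$ is very large, so the result concerns complexity rather than practical computation.

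*Keywords:* Markov decision processes, make-to-stock queue, approximation scheme, time aggregation, Foster–Lyapunov drift

## 1. Introduction

The effort of dynamic programming grows with the number of states of a Markov decision process (MDP). In production and queueing models, that number is exponential in the number of buffers, and for some networks exact optimisation is provably intractable (Papadimitriou & Tsitsiklis, 1999). Time aggregation (Cao et al., 2002; Arruda & Fragoso, 2015) reduces the effort by optimising on an embedded set of states. Alexandre et al. (2025) combine it with a partition along the level sets of a Foster–Lyapunov function, and propose to discard the outer subsets in large problems.

Their first test problem is a machine that makes three products to stock, and it already has about two million states. The region that their truncation retains is still exponential in the number of products, and it must widen as the load approaches one. We ask whether near-optimal control of this system is hard, or whether it is hard only for methods that list states.

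The model has a long history. Zheng & Zipkin (1990), Ha (1997) and de Véricourt et al. (2000) study two products, the latter two works giving partial descriptions of the optimal policy. Veatch & Wein (1996), Peña-Perez & Zipkin (1997) and Niño-Mora (2006) develop index rules that scale to many products, but do not guarantee a prescribed accuracy. Wein (1992) solves a heavy-traffic approximation, and Gao & Huang (2024) prove asymptotic optimality in a related model. These limits keep the number of products fixed. Ata & Li (2026) give a numerical method for high-dimensional make-to-order systems.

Approximation schemes are known for neighbouring problems. They cover single-item inventory control (Halman et al., 2009) and matching with a constant number of queues or in a Euclidean space of fixed dimension (AmaniHamedani et al., 2025). Akchen et al. (2026) treat a finite-horizon problem with many queues in quasi-polynomial time. We know of no earlier polynomial-time approximation scheme for the multi-product make-to-stock queue.

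This paper gives one, for a common production rate and a fixed bound $\kappa$ on each product's ratio of backorder cost to holding cost. The example of Alexandre et al. (2025), without its bounds on stock and backlog, has a common rate and $\kappa=1$. The running time is polynomial in the number of products and in the *logarithm* of $1/(1-\rho)$, where $\rho$ is the load. The degree of the polynomial does not depend on the accuracy or on $\kappa$.

The main obstacle is that products with very different costs fluctuate on very different time scales, and arbitrarily many scales may contribute equally to the cost. The scales interact, because stock of an expensive product stores machine time that cheaper products can use later. Our central step (Theorem 5) bounds the value of this interaction with constants that are independent of the load, the dimension and the range of costs. It reduces the problem to independent subproblems, each with a bounded range of costs.

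Several tools come from earlier work. The subsets are chosen by the shifting technique of Hochbaum & Maass (1985), and the drift arguments follow Foster (1953). Our linear programme describes each product by its marginal law, as in Whittle (1988), conditionally on a common noise, as in mean-field control (Carmona & Delarue, 2018). Its division into slow and fast products resembles the short and long queues of AmaniHamedani et al. (2025). Rounding with a uniform offset is used as in Hajek (1985).

Section 2 states the problem and the main theorem. Section 3 introduces the partition and proves that its subsets separate. Section 4 reduces each subset to a finite cycle. Section 5 presents the algorithm and proves the main theorem, and Section 6 concludes. Appendix A solves the cycle problem.

## 2. Problem statement

The demands for products $i=1,\dots,d$ are independent Poisson processes $D_i$ with rates $\lambda_i>0$. The machine works on one product at a time or idles, and it may switch at any moment at no cost. Production times are exponential with a common rate, which we scale to one. We assume $\rho=\sum_i\lambda_i<1$.

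Equivalently, *slots* occur according to an independent unit-rate Poisson process $S$. Each slot completes one unit of the product in process, if there is one. While the machine idles, the controller can generate slots with its own clock.

The state $x(t)\in\mathbb Z^d$ is the vector of net inventories, with $x(0)=0$. A policy $\mathcal L$ is any non-anticipative, possibly randomised, rule. Its average cost is

$$\eta^{\mathcal L}=\limsup_{T\to\infty}\frac1T\,E\int_0^T\sum_i\big(h_ix_i^+(t)+b_ix_i^-(t)\big)\,dt,$$

where $h_i,b_i>0$. Let $\eta^*=\inf_{\mathcal L}\eta^{\mathcal L}$. This is finite, because producing only to fill backorders is stable.

**Assumption 1.** *For a given $\kappa\ge1$, we have $b_i\le\kappa h_i$ for every $i$.*

**Theorem 1.** *Consider the model above, with a common production rate and $\rho<1$, under Assumption 1. Let the data be rational, of total binary length $L$. There are a computable function $f$ and a deterministic algorithm that, given $\varepsilon\in(0,1)$ and $\kappa$, runs in time $f(\varepsilon,\kappa)L^{O(1)}$ and returns a policy $\mathcal L$ and a number $v$ with*

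$$\eta^*\le\eta^{\mathcal L}\le v\le(1+\varepsilon)\eta^*.$$

*The exponent of $L$ is an absolute constant. The policy is randomised and has memory. It is updated at demands, slots and preset review times, using $f(\varepsilon,\kappa)L^{O(1)}$ arithmetic operations and random draws per update.*

Number the products so that $b_1\ge\dots\ge b_d$, and put $a_i=h_i+b_i$. For a *level* $c>0$, define

$$G_c=\{i:b_i>c\},\qquad \rho_c=\sum_{i\in G_c}\lambda_i,\qquad \delta_c=1-\rho_c,\qquad q_c=\frac{\rho_c}{\delta_c},$$

$$W_c=S-\sum_{i\in G_c}D_i,\qquad X_c=\sum_{i\in G_c}x_i.$$

There are at most $d+1$ distinct sets $G_c$. The cost rate equals

$$\sum_ia_ix_i^+-\int_0^\infty X_c\,dc.\tag{1}$$

All processes are right-continuous. We write $A(s,t)=A(t)-A(s)$ and $\langle A\rangle=\limsup_{T}T^{-1}\int_0^TEA(t)\,dt$.

### 2.1. The optimal policy in steady state

**Lemma 2.** *Some stationary randomised policy has an ergodic invariant law with mean cost at most $\eta^*$. Under this law,*

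$$E|X_c|\ge q_c/3,\qquad EX_c+q_c\le(1+q_c)EX_c^+.\tag{2}$$

*Under Assumption 1, it follows that*

$$\int_0^\infty E|X_c|\,dc\le\kappa\eta^*,\qquad\int_0^\infty q_c\,dc\le3\kappa\eta^*.\tag{3}$$

*Proof.* The first claim follows from the usual occupation measure argument (Borkar, 1988). Take policies and growing horizons whose average costs tend to $\eta^*$. The cost has finite sublevel sets, so their state-action occupation measures are tight. Any limit is invariant for a stationary policy and has cost at most $\eta^*$, by Fatou's lemma. One of its ergodic components has the same property.

For (2), we may assume $\rho_c>0$. Balancing the crossings between $j$ and $j+1$ gives

$$\rho_cP(X_c=j+1)\le P(X_c=j).\tag{4}$$

Let $p=P(X_c\le0)$. Then $P(X_c\le-j)\ge p\rho_c^j$ for $j\ge0$, and hence $EX_c^-\ge pq_c$. Since $1-p\le EX_c^+$, the second inequality in (2) follows. Also $P(X_c\le q_c)\le p(1+1/q_c)^{q_c}\le3p$. Therefore

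$$E|X_c|\ge q_c\big(p+(1-3p)^+\big)\ge q_c/3.$$

Finally, $\int E|X_c|\,dc\le\sum_ib_iE|x_i|\le\kappa\eta^*$. ∎

**Remark 1.** Inequality (4) holds for every invariant law of every stationary policy. It shows that no state has probability above $1-\rho$. A truncation that retains half of the probability therefore has at least $1/(2(1-\rho))$ states, which can be exponential in $L$ even for one product.

### 2.2. Stock plans

We first remove the capacity constraint from the decisions and move it into the cost.

**Definition 1.** A *plan* is a non-anticipative, possibly randomised, process $y(t)\in\mathbb Z_+^d$ such that $y(0-)=0$ and each $y_i+D_i$ is nondecreasing. It may react to a slot or a demand at the instant it occurs. Put

$$Y_c=\sum_{i\in G_c}y_i,\qquad P_c(t)=\sup_s\,[Y_c(s,t)-W_c(s,t)],$$

where $s$ ranges over $\{0-\}\cup[0,t]$.

Planned stock can thus rise at will, but it falls only when a demand arrives. We will use the identity

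$$Y_c(t)-P_c(t)=\inf_s\,[Y_c(s)+W_c(s,t)].\tag{5}$$

Its right-hand side is nondecreasing in the path of $y$.

**Lemma 3.** *Every plan yields a policy whose cost rate is at all times at most*

$$\sum_ih_iy_i+\int_0^\infty P_c\,dc=\sum_ia_iy_i-\int_0^\infty(Y_c-P_c)\,dc.\tag{6}$$

*Proof.* Treat each unit increment of $y_i+D_i$ as an order for product $i$. Give each slot to a pending order of smallest index, counting orders placed at that instant. This is a valid policy: with random numbers drawn in advance, the machine works on the product that would be served if a slot occurred now.

If $o_i$ orders for product $i$ are pending, then $x_i=y_i-o_i$, which costs at most $h_iy_i+b_io_i$. The products in $G_c$ have priority over the others, so the reflection formula for a queue gives $\sum_{i\in G_c}o_i=P_c$. Integrating over $c$ gives $\sum_ib_io_i=\int P_c\,dc$. The identity in (6) holds because $\int Y_c\,dc=\sum_ib_iy_i$. ∎

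## 3. A partition of the products by cost

**Definition 2.** Fix $\Gamma\ge2$ and a set of thresholds $\Theta=\{\theta_0\Gamma^j:j\in\mathbb Z\}$, with $\theta_0>0$. The *band* $\theta\in\Theta$ consists of the levels in $(\theta,\Gamma\theta]$ and the products in

$$B_\theta=\{i:\theta<a_i\le\Gamma\theta\}.$$

The *band cost* of a plan supported on $B_\theta$ is

$$J_\theta=\sum_{i\in B_\theta}a_iy_i-\int_\theta^{\Gamma\theta}(Y_c-P_c)\,dc=\sum_{i\in B_\theta}\hat h_iy_i+\int_\theta^{\Gamma\theta}P_c\,dc,\tag{7}$$

where $\hat h_i=a_i-(b_i-\theta)^+\in(\theta,\Gamma\theta]$.

A band sees the demand for other products through $W_c$, but it does not see their stock.

### 3.1. Properties of the partition

**Lemma 4.** *Choose a plan for each band, and let $y$ be their sum. Then (6) is at most $\sum_\theta J_\theta$.*

*Proof.* At each level, (5) is at least as large for $y$ as for the plan of the band containing that level. Compare (6) with (7). ∎

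The converse is harder, because the optimal policy may rely on the stock of one band at the levels of another.

**Definition 3.** A *stationary pair* for band $\theta$ is given by a stationary Markov chain that is driven by the slots, the demands and independent randomisation. It consists of functions $y$ and $(P_c^\circ)$ of the state of this chain. We require that $y\in\mathbb Z_+^d$ is supported on $B_\theta$, that each $y_i+D_i$ is nondecreasing, and that

$$P_c^\circ(t)\ge Y_c(s,t)-W_c(s,t)\qquad(0\le s\le t).\tag{8}$$

Let $J_\theta^*$ be the infimum, over stationary pairs, of the mean of (7) with $P^\circ$ in place of $P$.

For the steady state of Lemma 2, put

$$\eta_\theta=\sum_{i\in B_\theta}a_iEx_i^+-\int_\theta^{\Gamma\theta}EX_c\,dc,\qquad R_\theta=\sum_{i:\,a_i>\Gamma\theta}x_i^+.$$

By (1), $\sum_\theta\eta_\theta\le\eta^*$. The variable $R_\theta$ is the stock held in the more expensive bands.

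### 3.2. Separating the bands

**Theorem 5.** *For every band $\theta$ and every integer $k\ge2$,*

$$J_\theta^*\le\eta_\theta+\frac1k\int_\theta^{\Gamma\theta}\big(E|X_c|+3q_c\big)\,dc+12k^2\,\Gamma\theta\,ER_\theta.$$

It would not suffice to delete the expensive stock. By (5), a brief dip in stock has a lasting effect, and $R_\theta$ can cover such dips while having a very small mean. The proof fills the dips by temporarily preventing the band's own stock from falling.

*Proof.* Write $B=B_\theta$ and $R=R_\theta$. Run the policy of Lemma 2 from a state of its recurrent class. Time averages of integrable functions of $x$ then converge to their stationary means.

*Step 1: the plan.* For $i\in B$, start from $y_i=x_i^+$ and write $e_i=y_i-x_i^+$. Call $i$ *frozen* when

$$\sum_{j\in B,\ j\le i}(ke_j+x_j^+)<2kR.\tag{9}$$

A demand for $i$ leaves $y_i$ unchanged if $i$ was frozen just before it, and otherwise replaces $y_i$ by $(y_i-1)^+$. After a slot, replace $y_i$ by $\max(y_i,x_i^+)$. This defines a plan with $e_i\ge0$.

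Consider $y_i^2-(x_i^+)^2$, which is nonnegative and starts at zero. It does not increase at slots. At a demand for $i$, it rises by at most $2x_i^+$ if $i$ is frozen, and otherwise it falls by at least $e_i$. Hence, for every $T$,

$$E\int_0^Te_i\mathbf 1\{i\text{ not frozen}\}\,dt\le2E\int_0^Tx_i^+\mathbf 1\{i\text{ frozen}\}\,dt.$$

The frozen products form an initial segment of $B$, so (9) gives $\sum_{i\text{ frozen}}(e_i+2x_i^+)\le4kR$. Therefore

$$\Big\langle\sum_{i\in B}e_i\Big\rangle\le4k\,ER.\tag{10}$$

*Step 2: the shortfall at one level.* Fix $c\in(\theta,\Gamma\theta]$, and define the integers

$$\ell=\Big\lfloor\frac1{k\delta_c}\Big\rfloor,\qquad F=(k-1)X_c-kY_c-k\ell,\qquad\phi=F^+.$$

If $\ell\ge1$ then $\delta_c\le1/2$. Thus $\ell\le2q_c/k$ in all cases. Every product in $G_c\setminus B$ has $a_i>\Gamma\theta$, so

$$F\le k(R-\ell)-\sum_{j\in B\cap G_c}(ke_j+x_j^+).\tag{11}$$

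In particular $\phi\le kR$, and $\phi>0$ implies $R>\ell$.

At a slot or a demand, let $w\in\{1,0,-1\}$ be the jump of $W_c$, and use primes for the values after the event. We claim that

$$\phi'\le\big(\phi+(k-1)w\big)^+.\tag{12}$$

Since $X_c'-X_c\le w$, this is clear unless $Y_c$ falls. If it falls, the event is a demand for a product of $B\cap G_c$ that was not frozen, and $F'=F+1$. By (9) and (11), $F\le-kR$, so $F'\le0$ when $R\ge1$. When $R=0$, we also have $R'=0$, and (11) gives $F'\le0$. This proves (12).

*Step 3: a queue that absorbs the shortfall.* Let $V(0)=\phi(0)$ and $V'=\max(V-w,\phi')$. Put

$$u=(2\phi-V)^+,\qquad\Psi(V,\phi)=V(V+1)+u^2.$$

Since $V\ge\phi$, we have $u\le kR$. We claim that

$$\Psi(V',\phi')\le(V-w)(V-w+1)+u^2+2(2k-1)uw+4k^2\mathbf 1\{\phi+\phi'>0\}.\tag{13}$$

Suppose first that $\phi'>0$. For integers $j\le\phi'-1$, we have $\Psi(j+1,\phi')-\Psi(j,\phi')=4(j-\phi')+3<0$. Hence $\Psi(V',\phi')\le\Psi(V-w,\phi')$. By (12), $2\phi'-(V-w)\le u+(2k-1)w$, and (13) follows.

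Suppose next that $\phi'=0$. Then $\Psi(V',0)=(V-w)(V-w+1)$, because $V-w\ge-1$. The other terms on the right of (13) vanish if $\phi=0$, and they sum to at least $(u+(2k-1)w)^2$ otherwise. This proves (13).

Without the indicator term, (13) bounds the drift of $\Psi$ by

$$-2\delta_cV+2\rho_c+4k^2\delta_cR.$$

The indicator requires $R>\ell$ before or after the event. Events occur at total rate below two, so those of the first kind have long-run rate at most $2P(R>\ell)$. The remaining ones are upcrossings of $\ell$ by $R$. Their rate equals that of the downcrossings, which is at most $P(R>\ell)$. Moreover,

$$P(R>\ell)\le\frac{ER}{\ell+1}\le k\delta_cER.$$

Since $\Psi\ge0$, averaging the drift over time and dividing by $2\delta_c$ gives

$$\langle V\rangle\le q_c+(2k^2+6k^3)ER\le q_c+8k^3ER.\tag{14}$$

*Step 4: the stationary pair.* Construct $V=V_c$ for each of the finitely many distinct sets $G_c$. By (10) and (14), the time-averaged laws of the chain $(x,y,(V_c))$ are tight. Take a limit point. It is invariant, its $x$-marginal is the law of Lemma 2, and its means obey (10) and (14) by Fatou's lemma.

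Set $P_c^\circ=(V-F)/k\ge0$. Then

$$Y_c-P_c^\circ=(1-1/k)X_c-\ell-V/k.$$

Each jump of the right-hand side is at most $w$, so (8) holds. Substitute this expression into the first form of (7). Using $a_i\le\Gamma\theta$, $\ell\le2q_c/k$, (10) and (14), the mean cost is at most

$$\eta_\theta+4k\Gamma\theta\,ER+\int_\theta^{\Gamma\theta}\Big(\frac{EX_c+3q_c}{k}+8k^2ER\Big)dc.$$

This implies the stated bound. ∎

## 4. Aggregating time into cycles

Fix a band and scale the costs so that $\theta=1$. Drop the subscript $\theta$, and write

$$W=W_1,\qquad N=1/\delta_1,\qquad Y=\sum_{i\in B}y_i.$$

Then $W_c(s,t)\ge W(s,t)$ at every level of the band, and $Y\le J$. The pair with $y=0$ gives $J^*\le\Gamma N$. Chebyshev's inequality gives

$$P\big(W(t)<t/(2N)\big)\le8N^2/t.\tag{15}$$

Let $\alpha\le1/(6\Gamma)$ be the reciprocal of an integer. Constants in $O(\cdot)$ depend only on $\Gamma$. We use the cycle lengths

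$$\mathcal T=\{2^j\alpha^{-3}N^2:1\le j\le\alpha^{-2}\}.$$

**Definition 4.** A *cycle plan* of length $T\in\mathcal T$ is a plan on $[0,T]$, supported on $B$, with $y_i\le\lambda_i\alpha T$ throughout. Its cost is

$$K(y)=\frac1T\int_0^TEJ(t)\,dt+\alpha\Gamma\,EY(T).$$

The next two lemmas show that little is lost in passing between cycles and the infinite horizon.

**Lemma 6.** *A cycle plan $\hat y$ yields a plan on $[0,\infty)$ with $\langle J\rangle\le K(\hat y)+O(\alpha)\big(K(\hat y)+N\big)$.*

*Proof.* Start a fresh copy of $\hat y$ at each multiple of $T$. When a copy ends, let its remaining stock run down with demand. Let $y$ be the coordinatewise maximum of all copies, which is a plan.

A remaining stock of $j\le\lambda_i\alpha T$ units has expected time integral $j(j+1)/(2\lambda_i)\le\alpha Tj$. Old copies therefore add at most $\alpha\Gamma E\hat Y(T)$ to the average of $\sum_ia_iy_i$.

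It remains to bound (5) from below. Consider time $t=t_0+u$ in the cycle that starts at $t_0$. Let $\hat X_c$ be the value of (5) for this copy alone, so that $\hat X_c\le\min(\hat Y(u),W_c(t_0,t))$. Let $Q=\sup_{s\le t_0}[-W(s,t_0)]$. This is the length of an initially empty M/M/1 queue. It is independent of the current copy, with $EQ\le N$ and $EQ^2\le2N^2$. Splitting the infimum in (5) at $t_0$ gives

$$Y_c(t)-P_c(t)\ge\min\big(\hat X_c,\,W_c(t_0,t)-Q\big)\ge\hat X_c-Q\,\mathbf 1\{\hat Y(u)+Q>W(t_0,t)\}.$$

For $u<\alpha T$, the last term has mean at most $N$. For $u\ge\alpha T$, the indicator requires $Q>u/(4N)$, or $\hat Y(u)>u/(4N)$, or $W(t_0,t)<u/(2N)$. By Markov's inequality and (15), the mean is then $O(\alpha^2)(N+E\hat Y(u))$. Average over $u$, integrate over $c$, and use $\hat Y\le\hat J$. ∎

**Lemma 7.** *For some $T\in\mathcal T$, there is a cycle plan such that, for all $t\le T$,*

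$$EY(t)\le3\Gamma N,\qquad EJ(t)\le J^*+O(\alpha N)+O(N)\mathbf 1\{t<\alpha T\}.$$

*Proof.* Take a stationary pair $(y^\circ,P^\circ)$ of cost at most $J^*+\alpha N$, so that $EY^\circ\le2\Gamma N$. The function

$$\nu(u)=\sum_i\lambda_iP(y_i^\circ>\lambda_iu)$$

is nonincreasing, and its integral over $u>0$ is $EY^\circ$. The intervals $(\alpha T/2,\alpha T]$, for $T\in\mathcal T$, are disjoint. Hence some $T\in\mathcal T$ satisfies $T\nu(\alpha T)\le4\Gamma\alpha N$.

Simulate the pair from a random initial state and put $y_i=\min(y_i^\circ,\lfloor\lambda_i\alpha T\rfloor)$. This is a cycle plan. The excess $y_i^\circ-y_i$ falls only at demands that find $y_i^\circ>\lambda_i\alpha T$. Let $A$ count these demands over all products during $[0,T]$, so that $EA=T\nu(\alpha T)$.

In the definition of $P_c(t)$, every term with $s\ge0$ is at most $P_c^\circ(t)+A$, by (8). The term $s=0-$ exceeds the term $s=0$ by at most $Y^\circ(0)$, and it is positive only if $Y^\circ(t)>W(t)$. Thus

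$$P_c(t)\le P_c^\circ(t)+A+Y^\circ(0)\,\mathbf 1\{Y^\circ(t)>W(t)\}.$$

Now draw the initial state conditionally on $Y^\circ(0)\le N/\alpha$. This leaves the law of the slots and demands unchanged. It multiplies the mean of any nonnegative variable by at most $(1-2\Gamma\alpha)^{-1}\le3/2$.

The last term of the display always has mean $O(N)$. For $t\ge\alpha T$, its indicator has probability $O(\alpha^2)$, by Markov's inequality and (15). Its mean is then $O(\alpha N)$. Both claims follow. ∎

The following lemma is proved in Appendix A.

**Lemma 8.** *For each $T\in\mathcal T$, one can compute a cycle plan $y$ and a number $K_T\ge K(y)$ in time $f_1(\alpha,\Gamma)L^{O(1)}$, with $f_1$ computable. For the length $T$ of Lemma 7, $K_T\le J^*+O(\alpha N)$.*

**Corollary 9.** *For any band and integer $k\ge2$, one can compute a plan and a number $v_\theta$ with*

$$\langle J_\theta\rangle\le v_\theta\le J_\theta^*+\frac{\theta(1+q_\theta)}{k},$$

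*in time $f_2(k,\Gamma)L^{O(1)}$, with $f_2$ computable.*

*Proof.* Choose the $T\in\mathcal T$ with least $K_T$ and apply Lemma 6. The total error is $O(\alpha N)$, which is at most $N/k$ when $\alpha$ is small enough in terms of $k$ and $\Gamma$. Undo the scaling, and note that $N=1+q_\theta$. ∎

## 5. The approximation scheme

Algorithm 1 tries several shifts of the thresholds. For each shift, it solves the bands independently of one another.

**Algorithm 1** (Cost decomposition with time aggregation)

1. Set $k=\lceil70\kappa^2/\varepsilon\rceil$ and $\Gamma=2^{k^3}$.
2. For each $r=0,\dots,k^3-1$, form the bands with thresholds $\Theta_r=\{2^r\Gamma^j:j\in\mathbb Z\}$ and perform Steps 3 and 4.
3. For each band with $B_\theta\ne\emptyset$ and $q_\theta>1/\kappa$, compute a plan and $v_\theta$ by Corollary 9.
4. For every other band, take the zero plan and $v_\theta=\int_\theta^{\Gamma\theta}q_c\,dc$.
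5. Choose the shift with least $v=\sum_\theta v_\theta$. Return $v$ and the policy that Lemma 3 assigns to the sum of its plans.

### 5.1. Proof of Theorem 1

For each shift, Step 3 treats at most $d$ bands. The total from Step 4 is the integral of a step function over finitely many intervals. The running time is therefore as claimed. The bound on each update follows from the description of the plans in Appendix A.

Under the zero plan, $EP_c(t)\le q_c$ for all $t$. Lemmas 3 and 4 and Corollary 9 then give $\eta^{\mathcal L}\le v$. It remains to bound $v$ for one shift.

*Light bands.* Call a band *light* if $q_\theta\le1/\kappa$. The light bands cover an interval $(\theta^*,\infty)$, possibly with $\theta^*=0$. By (2) and Assumption 1,

$$\int_{\theta^*}^\infty(EX_c+q_c)\,dc\le\sum_{i:\,b_i>\theta^*}(1+1/\kappa)b_iEx_i^+\le\sum_{i:\,a_i>\theta^*}a_iEx_i^+.$$

Hence the sum of $v_\theta$ over the light bands is at most the corresponding sum of $\eta_\theta$.

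*The other bands.* Here $1+q_\theta\le2\kappa q_\theta$, so

$$v_\theta\le J_\theta^*+2\kappa\theta q_\theta/k.$$

This also holds when $B_\theta$ is empty, since (8) then forces $EP_c^\circ\ge q_c$. As $q_c$ is nonincreasing and the intervals $(\theta/2,\theta]$ are disjoint, (3) gives $\sum_\theta\theta q_\theta\le6\kappa\eta^*$. Summing Theorem 5 over the bands that are not light, and using (3) again, we obtain

$$\sum_\theta v_\theta\le\eta^*+\frac{10\kappa+12\kappa^2}{k}\,\eta^*+12k^2\sum_{\theta\in\Theta_r}\Gamma\theta\,ER_\theta.\tag{16}$$

*The shift.* The last sum equals

$$\sum_iEx_i^+\sum_{\theta\in\Theta_r,\ \theta<a_i}\theta.$$

The sets $\Theta_r$ partition the integer powers of two, and the powers below $a_i$ sum to at most $2a_i$. The average of this expression over $r$ is therefore at most

$$\frac2{k^3}\sum_ia_iEx_i^+\le\frac{4\kappa\eta^*}{k^3}.$$

For some $r$, the right-hand side of (16) is thus at most $(1+70\kappa^2/k)\eta^*\le(1+\varepsilon)\eta^*$. ∎

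## 6. Concluding remarks

For the make-to-stock queue with a common production rate and bounded backorder-to-holding ratios, neither high dimension nor heavy traffic prevents near-optimal control in polynomial time. The useful partition is one of the products by cost. Drift inequalities then bound what is lost by solving its subsets independently.

The theorem has limits. The reformulation by plans uses the common production rate, and we do not treat product-dependent rates. Assumption 1 enters through (3) and the final summation, and we prove no guarantee uniform in $\kappa$. The function $f$ is far too large for direct use. Whether the dependence on $1/\varepsilon$ can be made polynomial remains open.

## Appendix A. The solution of the cycle problem

This appendix proves Lemma 8. Write $T=\tau N^2$, where $\tau$ is bounded in terms of $\alpha$. Sections A.1 to A.4 treat $N>N_0$, for a large $N_0=N_0(\alpha,\Gamma)$. Section A.5 treats $N\le N_0$.

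An integer $m$ will be fixed in terms of $\alpha$ and $\tau$. Constants in $O_m(\cdot)$ may depend on $\Gamma,\alpha,\tau$ and $m$. The symbol $o(\cdot)$ refers to $N\to\infty$ with these four parameters fixed, uniformly in all other data. All the estimates are effective, so $N_0$ is computable.

We use the following case of Kingman's (1964) bound. If $D$ is a Poisson process of rate $\lambda$ and $0\le r<1$, then

$$E\sup_{s\le t}\,[r\lambda(t-s)-D(s,t)]\le\frac r{1-r}.\tag{A.1}$$

Indeed, for $r>0$ and $\beta=(1-r)/r$, the process $\exp(\beta(r\lambda u-D(u)))$ is a supermartingale. The maximal inequality and time reversal give (A.1).

### A.1. The aggregated signal

Let $\xi(t)=W(t)-t/N$. Divide $[0,T]$ into $m$ *periods* of length $\Delta$. Let $v_j$ be the increment of $\xi/N$ over period $j$, clipped to $[-m,m]$. With independent uniform variables $U_j$ on $[0,1)$, define

$$\omega_j=\frac{\lfloor m^2v_j+U_j\rfloor}{m^2},\qquad\hat\xi(t)=N\sum_{j\le t/\Delta}\omega_j.$$

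The *signal* $\omega=(\omega_1,\dots,\omega_m)$ has independent components and $O_m(1)$ possible values. By the central limit theorem, the probability of each value has a positive limit as $N\to\infty$. We will use the following property.

> (S) Given all slots and demands, inserting or deleting one demand changes $\omega$ with probability at most $m^2/N$.

Put $g=\lceil\sqrt{\log_2N}\rceil$, $\gamma=1/g$ and $n=g^4$. Divide each period into $n$ *steps* of length $\sigma$. Their endpoints form the *grid*. For a function $z$ on the grid, taken to be zero at negative times, define the delayed average

$$\bar z(t)=\sum_{j\ge0}\frac1n\Big(1-\frac1n\Big)^jz(t-\Delta-j\sigma),\tag{A.2}$$

and keep it constant within each step. Write $\bar\xi$ for the delayed average of $\hat\xi$, and $\|\cdot\|$ for the supremum norm on $[0,T]$.

We choose a perfect square $m$ such that, for all large $N$,

$$E\|\xi-\hat\xi\|+E\|\xi-\bar\xi\|\le\alpha N.\tag{A.3}$$

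To see that this is possible, note that rounding contributes at most $N/m$, and clipping contributes at most $2\tau N/m$ in mean. Split $[0,T]$ into $\sqrt m$ equal windows. By Doob's $L^4$ inequality, the largest oscillation of $\xi$ in a window has mean $O(\sqrt\tau Nm^{-1/8})$. Delays longer than a window have total weight $O(e^{-\sqrt m})$ in (A.2), and $E\|\xi\|=O(\sqrt\tau N)$.

### A.2. The linear programme

Call $i\in B$ *slow* if $\lambda_iN^2\le g^2$, and *fast* otherwise. The variables are indexed by a grid time $t$ and a value of $\omega$. A variable at time $t$ may depend only on the components $\omega_j$ with $j\le\lceil t/\Delta\rceil$. The constraints are as follows.

(i) Each fast product has a stock $z_i(t)\in[0,\lambda_i\alpha T]$, with $z_i(t+\sigma)\ge z_i(t)-(1+\gamma)\lambda_i\sigma$.

(ii) Each slow product has a law $\pi_i(t)$ on $\{0,\dots,\lfloor\lambda_i\alpha T\rfloor\}$, with mean $z_i(t)$. The law $\pi_i(t+\sigma)$ stochastically dominates that of $(A-D)^+$, where $A\sim\pi_i(t)$ and $D\sim\text{Poisson}(\lambda_i\sigma)$ are independent.

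(iii) For every grid time, $E\sum_iz_i(t)\le4\Gamma N$.

Put $Z_c=\sum_{i\in B\cap G_c}z_i$, with $Z_c(0-)=0$, and

$$p_c(t)=\max_s\,[Z_c(s,t)-(1+\gamma)\delta_c(t-s)-\hat\xi(s,t)],$$

where $s$ is $0-$ or a grid time up to $t$. We minimise

$$\frac\sigma T\sum_{t<T}E\Big[\sum_i\hat h_iz_i(t)+\int_1^\Gamma p_c(t)\,dc\Big].$$

This is a feasible linear programme. Its size is $O_m(1)$ times a fixed polynomial in $d$ and $\log N$, and $\log N=O(L)$. Denote its value by $\Lambda$. The zero solution shows that $\Lambda=O_m(N)$. Irrational coefficients are dealt with at the end of Section A.4.

### A.3. The value of the programme

**Lemma 10.** *For the length $T$ of Lemma 7 and large $N$, $\Lambda\le J^*+O(\alpha N)$.*

*Proof.* Let $y$ be the plan of Lemma 7, which is independent of the variables $U_j$. By Mecke's formula for a Poisson process, $E[D_i(s,t);\,\omega=w]$ is the integral over $u\in(s,t]$ of $\lambda_i$ times the probability that the signal equals $w$ after a demand for $i$ is inserted at $u$. Property (S) therefore gives

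$$E[D_i(s,t)\mid\omega]\le(1+\gamma)\lambda_i(t-s).\tag{A.4}$$

For a fast product, set $z_i(t)=E[y_i(t)\mid\omega]$. Constraint (i) follows from (A.4).

For a slow product, let $\omega^i$ be the signal computed after deleting all demands for $i$. At the signal value $w$, let $\pi_i(t)$ be the law of $y_i(t)$ given $\omega^i=w$. Given $\omega^i$, the increment $D_i(t,t+\sigma)$ is still Poisson and independent of $y_i(t)$. Constraint (ii) follows.

In both cases, the later components of the signal are independent of $y_i(t)$ and the earlier components jointly. The variables therefore have the required dependence on $\omega$.

For slow $i$, (S) gives $|P(\omega^i=w)-P(\omega=w)|\le m^2\lambda_iT/N=o(1)$. It also gives

$$\big|E[y_i(t);\,\omega^i=w]-E[y_i(t);\,\omega=w]\big|\le\frac{m^2}NE[y_i(t)D_i(T)].$$

Split the last expectation at $D_i(T)=\sqrt N$. The mean of $D_i(T)$ is $O_m(g^2)$, and $y_i\le\lambda_iT$. By the Poisson tail bound, the right-hand sides therefore sum over slow $i$ to at most $m^2N^{-1/2}EY(t)+o(1)$. Hence

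$$\sum_i\big|z_i(t)-E[y_i(t)\mid\omega]\big|=o(N),$$

and (iii) holds.

Finally, for $c>1$,

$$W_c(s,t)=\frac{t-s}N+\xi(s,t)+\sum_{i\in G_1\setminus G_c}D_i(s,t),\tag{A.5}$$

where the last sum has rate $\delta_c-1/N$. Condition $P_c(t)\ge Y_c(s,t)-W_c(s,t)$ on $\omega$, apply (A.4), and maximise over $s$. This gives

$$p_c(t)\le E\big[P_c(t)+2\|\xi-\hat\xi\|\ \big|\ \omega\big]+o(N).$$

The result follows from (A.3) and Lemma 7. ∎

### A.4. From the programme to a plan

**Lemma 11.** *For every $T\in\mathcal T$ and large $N$, an optimal solution of the programme yields a cycle plan with $K(y)\le\Lambda+O(\alpha N)$.*

*Proof.* Apply (A.2) to $z_i$, $\pi_i$ and $p_c$, taking $\pi_i$ to be the point mass at zero at negative times. The averaged variables at time $t$ depend only on periods completed by time $t$. They satisfy the constraints, and their cost is no larger. For grid times $s\le t$, they also satisfy

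$$\bar Z_c(s,t)-(1+\gamma)\delta_c(t-s)-\bar\xi(s,t)\le\bar p_c(t).\tag{A.6}$$

Here a delay that makes only $s$ negative is covered by the term $0-$ in $p_c$, and one that makes $t$ negative contributes a nonpositive term.

The signal probabilities are bounded below, so (iii) gives $\sum_iz_i(t)=O_m(N)$ for every signal value. Consequently, $\bar Z_c$ and $\bar\xi$ are $O_m(N)$ and change by $O_m(N/n)$ per step. With $M_i=\max_t\bar z_i(t)$, we also have

$$\sum_iM_i\le\frac1n\sum_t\sum_iz_i(t)=O_m(N),\qquad\bar z_i(t)-\bar z_i(t+\sigma)\le\frac{M_i}n.\tag{A.7}$$

*The plan.* The stock of a slow product runs down with demand within each step. At each grid time, it is raised according to the quantile coupling in constraint (ii) for $\bar\pi_i$, using independent randomisation. For a fast product, draw an independent uniform variable $U_i'$ on $[0,1)$ and set

$$y_i(t)=\Big\lfloor U_i'+\max_{s\le t}\big[(1-2\gamma)\bar z_i(s)-D_i(s,t)\big]\Big\rfloor.$$

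Both rules are non-anticipative and can be updated recursively. The caps of Definition 4 hold, since $\gamma\lambda_i\alpha T\to\infty$ for fast products.

*Tracking.* Fix weights $u_i\in[0,\Gamma]$, and let $A(t)=\sum_iu_i(y_i(t)-\bar z_i(t))$. We claim that

$$E\sup_tA(t)^-=o(N),\qquad\sup_tEA(t)^+=o(N).\tag{A.8}$$

First run the rules with a fixed signal value as a deterministic input. The products are then independent, and each slow product has law $\bar\pi_i$ at grid times.

In a given step, let $\underline y_i$ be the stock just before the end of the step if $i$ is slow, and $\lfloor U_i'+(1-2\gamma)\bar z_i\rfloor$ if $i$ is fast. Then $y_i\ge\underline y_i$ throughout the step. Slow products have $\lambda_i\sigma=o(1)$ and stock $O_m(g^2)$. For all products, it follows that

$$E\underline y_i=(1-o(1))\bar z_i,\qquad\operatorname{Var}\underline y_i=O_m(g^2)\,\bar z_i.$$

Thus $\sum_iu_i\underline y_i$ has standard deviation $O_m(g\sqrt N)$. There are $mg^4$ steps, so its largest deviation from $\sum_iu_i\bar z_i$ has mean $o(N)$. This proves the first part of (A.8).

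For the second part, it suffices to show that $\sum_iE(y_i(t)-\underline y_i)=o(N)$. A slow product contributes at most $\lambda_i\sigma\bar z_i$. For a fast product, let $r_i=\min(1-\gamma,\,M_i/(\lambda_i\Delta))$. By (i) and (A.7),

$$(1-2\gamma)\big(\bar z_i(s)-\bar z_i(t)\big)\le r_i\lambda_i(t-s+\sigma)\qquad(s\le t).$$

Since $E\lfloor U_i'+a\rfloor=a$ for every real $a$, (A.1) bounds the contribution of this product by

$$\frac{r_i}{1-r_i}+r_i\lambda_i\sigma\le\frac{M_i}{\gamma\lambda_i\Delta}+\frac{M_i}n=o(M_i).$$

Summing with (A.7) proves (A.8) for a fixed signal value.

The actual signal is correlated with the demands. However, each error under the actual signal is at most the sum of the corresponding errors over all $O_m(1)$ signal values. Hence (A.8) also holds for the actual plan.

*The cost.* By (A.1) and (A.5), there is a variable $\zeta_c(t)$ with mean at most $1/\gamma$ such that

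$$W_c(s,t)\ge(1-\gamma)\delta_c(t-s)+\xi(s,t)-\zeta_c(t)\qquad(s\le t).$$

Together with (A.8), this gives

$$EP_c(t)\le E\sup_{s\le t}\big[\bar Z_c(s,t)-(1-\gamma)\delta_c(t-s)-\bar\xi(s,t)\big]+2E\|\xi-\bar\xi\|+o(N).$$

The term $s=0-$ needs no separate treatment, because $\bar Z_c(0)=0$.

If $s$ and $t$ lie in the same step, the bracket is at most zero. Otherwise, round $s$ up and $t$ down to the grid, which lowers the bracket by at most $o(N)$. Multiplying (A.6) by $(1-\gamma)/(1+\gamma)$ shows that the resulting bracket is at most $\bar p_c(t)+O_m(\gamma N)$. By (A.3),

$$EP_c(t)\le E\bar p_c(t)+2\alpha N+o(N).$$

Applying (A.8) with $u_i=\hat h_i$ bounds the holding cost. Applying it with $u_i=1$, together with (iii), gives $\alpha\Gamma EY(T)=O(\alpha N)$. ∎

It remains to make the coefficients rational. Replace the signal probabilities by approximations of their normal limits, accurate to within $1/g$. This changes expectations of nonnegative variables by a factor $1+o(1)$, which affects neither lemma.

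In (ii), replace the Poisson law, truncated at the cap, by a stochastically larger rational law within total variation distance $N^{-5}$. This only relaxes the constraint, so Lemma 10 is unaffected. In Lemma 11, the stock of a slow product can be coupled to the version driven by the rational law, with failure probability at most $mnN^{-5}$. At a stock value where the quantile coupling is undefined, we do not raise the stock. The caps sum to at most $T$, so the added error is $o(1)$.

Lemmas 10 and 11 now prove Lemma 8 for $N>N_0$, with $K_T=\Lambda+O(\alpha N)$.

### A.5. Bounded load

If $N\le N_0$, then $T$ is bounded in terms of $\alpha$ and $\Gamma$. Only products with $\lambda_i\ge1/(\alpha T)$ can be stocked, and there are at most $\alpha T$ of them.

Group the levels according to $\lfloor\rho_cT/\alpha\rfloor$ and the number of stockable products in $G_c$. The number of groups is bounded. For two levels in one group, the processes $P_c$ differ by at most the number of demands in a stream of rate at most $\alpha/T$. Replacing each group by one of its levels therefore changes $K(y)$ by $O(\alpha)$, for every cycle plan.

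Next, merge the demands of products that cannot be stocked and that belong to the same retained sets $G_c$. Their separate identities serve only as independent randomisation. What remains has a bounded number of Poisson streams, of total rate below two, and boundedly many stock vectors.

We may assume that stock is raised only at time zero and at events of these streams. Indeed, stock cannot fall between events, so postponing a rise to the next event increases neither the stock nor any $P_c$.

Divide $[0,T]$ into $n'$ equal steps. Consider the discrete problem in which each step has at most one event, and each type of event has probability equal to its rate times $T/n'$. The discrete and continuous event sequences can be coupled to agree except with probability $O(T^2/n')$. The positions of the events within their steps are independent uniform variables, which a discrete policy can simulate. Conversely, a discrete policy can be run in continuous time, and it simply stops raising stock if two events share a step.

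Cost rates are bounded by a constant, depending on $\alpha$ and $\Gamma$, times one plus the number of events. Both conversions therefore change $K$ by at most $\alpha$ once $n'$ is large enough in terms of $\alpha$ and $\Gamma$.

The discrete problem has a history tree of bounded size, and backward induction solves it exactly. This gives a cycle plan and an upper bound $K_T$ on its cost, both within $O(\alpha)$ of the least possible cost. By Lemma 7, that least cost is at most $J^*+O(\alpha N)$ for the length chosen there. This completes the proof of Lemma 8. ∎
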